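# The price of shared latent factors in ridge-penalized tensor recommender systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tensor factorization with dependency (TFD) reuses latent factors across pairwise interactions and fits them with a ridge penalty. We prove a lower bound for this method that holds at individual tensors, not only in the worst case. We assume that $N$ ratings are sampled uniformly from a tensor of fixed order $d$ with mode sizes $n_s\asymp n$, where $n\log^6n\le N\le n^d$. The true factors are bounded, well conditioned and fixed in number. Ratings are binary, or ordinal with known cutoffs. With probability tending to one, every stationary point, for every penalty level and every fitted rank up to a fixed bound, has Fisher-weighted squared error at least $(1-o(1))K\sum_sn_s/N$. Here $K$ is half the rank of an explicit commutator, and it counts factors whether or not they are shared. Consequently, on some correctly specified third-order models of rank $R$, the method asymptotically loses a factor of at least $R/2$ to constrained maximum likelihood without sharing. With equal mode sizes and centered, linearly independent factors for different interactions, it loses at least $d/2$. When these factors are orthogonal, we also find the exact approximation error at every rank.

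**MSC2020 subject classifications:** Primary 62H25; secondary 62F12, 15A69.

**Keywords and phrases:** Context-aware recommender system, factorization machine, lower bound, stationary point, weak dependency.

## 1. Introduction

Context-aware recommender systems predict ratings indexed by a user, an item and one or more contexts. Since few entries of the rating tensor are observed, it is often modeled through low-rank interactions between pairs of modes. Pairwise interaction tensor factorization (PITF) [12, 2] and field-aware factorization machines [7] give each interaction its own factors. Factorization machines [11] share one set of factors among all interactions. These choices are compared by parameter counts and experiments in [14].

Zhang, Yuan and Qu [17] introduced TFD, in which the user-item and item-context interactions share their item factors. Their Theorem 3 gives a squared error of order $\gamma/N$ up to a logarithm, where $\gamma$ is the number of parameters. They argue that sharing also accommodates *weak dependency*, where only a few factors are common to the two interactions. They report robustness when no factor is common, and they propose an extension to higher orders. A weakly dependent tensor can have far fewer than $\gamma$ degrees of freedom. One might therefore hope that a well-chosen rank, penalty or initial value would improve their rate.

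In this paper, we show that it does not. Under uniform sampling and the regularity conditions of Section 4, every stationary point of bounded rank pays for all $K$ factors in every mode, with leading constant one. The bound holds simultaneously over all penalty levels, so it covers tuning by validation and even tuning with knowledge of the truth. We then compute the error of constrained maximum likelihood without sharing. The ratio of the two errors can be arbitrarily large, already for the third-order model of [17].

A minimax bound over the whole TFD class would not give this conclusion, because our examples lie in smaller classes where better accuracy is attainable. The closest work concerns related matrix problems. That shared factors can fit noise in unrelated matrices motivates the private factors of [9]. Baharav et al. [1] find the asymptotic accuracy of stacked singular value decompositions for fully observed matrices, including partially shared ones. Wang and Liu [16] identify a bias at stationary points of a penalized factorization machine with a long-tailed feature. For matrix completion, Chen et al. [3] obtain exact error constants for debiased estimators. To our knowledge, no earlier result gives a parameter-count lower bound for all stationary points of a shared-factor model from sparse ratings.

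Section 2 fixes notation, and Section 3 describes the method and the commutator. Section 4 states the theorems, Section 5 gives examples, and Section 6 discusses their scope. Proofs are in the Appendix.

## 2. Background and notation

A tensor of order $d$ is a function of $\mathbf i=(i_1,\dots,i_d)$, where $1\le i_s\le n_s$. Put $n=\max_sn_s$ and $n_+=\sum_sn_s$. We observe $N$ independent pairs $(\mathbf i,x)$, where $\mathbf i$ is uniform and the rating $x$ depends on a score $\theta^*(\mathbf i)$.

Let $f$ be the logistic function. Binary ratings satisfy $\Pr(x=1\mid\mathbf i)=f(\theta^*(\mathbf i))$. Ordinal ratings satisfy $\Pr(x\le l\mid\mathbf i)=f(\alpha_l-\theta^*(\mathbf i))$, with known cutoffs $-\infty=\alpha_0<\alpha_1<\dots<\alpha_L=\infty$ and $L\ge2$. As in [17], the loss $\ell(x,\theta)$ is either $\{x-f(\theta)\}^2$ for binary ratings or the negative log-likelihood.

We write $\mathbb E$ for expectation over a new pair and $\mathbb E_N$ for the sample average. Let $\mathcal I(\mathbf i)$ be the Fisher information of one rating about its score. For a tensor $g$, define
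$$\|g\|^2=\mathbb Eg^2,\qquad \|g\|_N^2=\mathbb E_Ng^2,\qquad \|g\|_{\mathcal I}^2=\mathbb E[\mathcal Ig^2].$$
Thus $\frac12\|\theta-\theta^*\|_{\mathcal I}^2$ is the quadratic approximation to the excess log-loss. Vectors have Euclidean norm $|\cdot|$, and matrices have norms $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$.

## 3. General methodology

### 3.1. Shared factors in any order

Divide the modes into $p\ge2$ nonempty groups, with labels $\pi(s)\in\{1,\dots,p\}$. Write $s\sim t$ if $\pi(s)\ne\pi(t)$. Given matrices $A_s\in\mathbb R^{n_s\times k}$ with rows $a^s_i$, the shared model of rank $k$ is
$$\theta_A(\mathbf i)=\sum_{s<t,\ s\sim t}\langle a^s_{i_s},a^t_{i_t}\rangle. \tag{1}$$
TFD is the case $d=3$ with groups $\{\text{user, context}\}$ and $\{\text{item}\}$. Singleton groups give the interaction part of a factorization machine. The objective is
$$\mathcal L(A)=N\,\mathbb E_N\ell(x,\theta_A)+\lambda\sum_s\|A_s\|_F^2. \tag{2}$$
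For TFD this is objective (8) of [17], or their (12) with known cutoffs. A *stationary fit* is a tensor $\theta_A$ such that $\nabla\mathcal L(A)=0$. These are the targets of their gradient algorithm, and they include all local and global minimizers.

### 3.2. Counting factors with a commutator

Let $\phi_s=\sqrt{n_s}(e_{i_s}-\mathbf 1/n_s)$. A sum of interactions between pairs $s\sim t$ has a unique expansion
$$\theta=m_0+\sum_sm_s^\top\phi_s+\sum_{s<t,\ s\sim t}\phi_s^\top M_{st}\phi_t, \tag{3}$$
where each $m_s$, and each row and column of $M_{st}$, sums to zero. The terms are orthogonal, and
$$\|\theta\|^2=m_0^2+\sum_s|m_s|^2+\sum_{s<t,\ s\sim t}\|M_{st}\|_F^2.$$
Set $M_{ts}=M_{st}^\top$, and set $M_{st}=0$ within groups. Define a skew-symmetric block matrix and an integer by
$$J(\theta)_{st}=\{\pi(s)-\pi(t)\}M_{st},\qquad K(\theta)=\tfrac12\operatorname{rank}J(\theta).$$

For model (1), let $\bar a_s$ be the mean row of $A_s$, and call $P_s=(A_s-\mathbf 1\bar a_s^\top)/\sqrt{n_s}$ the *normalized factor matrix*. Then $a^s_{i_s}=\bar a_s+P_s^\top\phi_s$, so that
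$$M_{st}=P_sP_t^\top\quad(s\sim t),\qquad m_s=P_s\nu_s,\qquad \nu_s=\sum_{t\sim s}\bar a_t. \tag{4}$$
If $P$ stacks the $P_s$ and $\Gamma=\operatorname{diag}(\pi(s)I_{n_s})$, then $J=\Gamma PP^\top-PP^\top\Gamma$. Hence $K(\theta_A)\le k$. For TFD, $K$ is the rank of the centered user-item and context-item matrices stacked together.

At a stationary point, each mode satisfies a ridge equation whose regressors are the factors of all the modes interacting with it. We will show that an accurate fit must leave $K$ directions of these regressors almost unshrunk. Each level of the mode then fits noise in all $K$ directions, including those in which it has no signal.

## 4. Theory

**Assumption 1.** *The order, groups, cutoffs and loss are fixed. As $n\to\infty$, the ratio $\min_sn_s/n$ is bounded away from zero, and $n\log^6n\le N\le n^d$.*

**Assumption 2.** *We have $\theta^*=\theta_{A^*}$, where the factors have a fixed number of columns and uniformly bounded entries. The integer $K=K(\theta^*)\ge1$ is fixed. The nonzero singular values of $J(\theta^*)$ and of each $P_s^*$ are bounded away from zero.*

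Assumption 2 allows zero columns in each $A_s^*$. It therefore includes models with partial sharing or no sharing.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and put $\gamma=Kn_+$. Fix $\kappa>0$ and an integer $k_{\max}$. The following statements hold with probability tending to one.*

*(a) For all $k\le k_{\max}$ and all $\lambda\ge0$, every stationary fit $\hat\theta$ satisfies*
$$\|\hat\theta-\theta^*\|_{\mathcal I}^2\ge(1-\kappa)\frac{\gamma}{N}.$$

*(b) For all $k$ and all $\lambda\ge0$, every stationary fit satisfies*
$$\max\{\|\hat\theta-\theta^*\|_{\mathcal I}^2,\ \|\hat\theta-\theta^*\|_N^2\}\ge c_1\frac\gamma N,$$
*where $c_1>0$ depends only on the loss and a bound on $\|\theta^*\|_\infty$.*

*(c) Suppose also that the groups are singletons and that $\|M^*_{st}\|_{\rm op}$ is bounded away from zero for all $s\ne t$. Then (a), with $\gamma$ replaced by $K(n_+-n)$, holds even when each mode has its own arbitrary penalty $\lambda_s\ge0$.*

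For uniformly bounded scores, the mean squared error of the binary rating probabilities is comparable to the error in (a). For bounded stationary fits of bounded rank, the rate $N^{-1/2}$ in Theorem 1 of [17] can therefore hold only with constants that depend on the mode sizes.

Next, we determine what the same data permit. Partition the interacting pairs into sets $S_b\times S_b'$, where $S_b$ and $S_b'$ are disjoint sets of modes. Give each set its own factors, with a fixed number $R_b$ of centered columns:
$$\theta(\mathbf i)=\sum_b\sum_{s\in S_b,\,t\in S_b'}\langle a^{s,b}_{i_s},a^{t,b}_{i_t}\rangle,\qquad \gamma_0=\sum_bR_b\sum_{s\in S_b\cup S_b'}n_s. \tag{5}$$
Taking each pair separately gives PITF. Let $U_b$ and $V_b$ stack the normalized factor matrices over $S_b$ and $S_b'$.

**Theorem 2.** *Suppose Assumption 1 holds and $\theta^*$ has the form (5), with factor entries bounded by $c_0/2$ for a fixed $c_0$. Suppose all singular values of $U_b^*$ and $V_b^*$ are bounded away from zero. Let $\tilde\theta$ maximize the likelihood over (5), with factor entries bounded by $c_0$. Then*
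$$\|\tilde\theta-\theta^*\|_{\mathcal I}^2=\{1+o_P(1)\}\frac{\gamma_0}{N}.$$

With two groups, a single set in (5) gives the centered shared model, for which $\gamma_0=\gamma$. The bound in Theorem 1(a) is then exactly the asymptotic error of constrained maximum likelihood.

Finally, we consider fitting fewer than $K$ factors. This result needs neither assumption.

**Theorem 3.** *Let $\theta^*$ have no constant or main effects in (3), and let*
$$M^*_{st}=\sum_{r=1}^{R_{st}}\sigma_{str}u_{str}u_{tsr}^\top\qquad(s<t,\ s\sim t).$$
*Suppose that, for each $s$, the vectors $\{u_{str}\}_{t,r}$ are centered and orthonormal. List all the coefficients as $\sigma_1\ge\dots\ge\sigma_K>0$. Then, over shared models of rank $k$,*
$$\min_A\|\theta_A-\theta^*\|^2=\sum_{j>k}\sigma_j^2.$$

For two groups this follows directly from the Eckart–Young theorem [4]. With more groups, the unused diagonal blocks of $PP^\top$ can be arbitrarily large, and the theorem shows that this freedom gains nothing. For example, a factorization machine needs exactly $R\binom d2$ factors to reproduce orthogonal rank-$R$ interactions between all pairs.

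## 5. Examples

In both examples the factors are bounded and centered, and Assumption 1 holds. Suitably scaled orthogonal sign vectors satisfy all the conditions on the factors.

### 5.1. Weak dependency

Consider TFD with $2Rm$ users, $m$ items and $m$ contexts, where $R$ is fixed. Let the item and context factors have $R$ well-conditioned columns. Let the user factors have one nonzero column, with normalized length bounded away from zero. Then TFD of rank $R$ is correctly specified, exactly one factor is shared, and $K=R$. Applying Theorem 2 to PITF with ranks $1$ and $R$ gives
$$\frac{\gamma}{\gamma_0}=\frac{2R(R+1)}{4R+1}>\frac R2.$$
Thus, with probability tending to one, every stationary fit of rank at most $k_{\max}$ has at least $R/2$ times the squared error of the unshared estimator.

### 5.2. No dependency

Let the truth be PITF with ranks $R_{st}\ge1$. Suppose that, in each mode, the normalized factors from all its interactions together form a matrix with singular values bounded away from zero. Assigning separate columns to each interaction writes this tensor in the form (1).

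Here $J=FJ_0F^\top$, where $F$ is block diagonal with these matrices as its blocks. After reordering, $J_0$ is a direct sum of $2\times2$ skew-symmetric matrices with off-diagonal entries $\pm\{\pi(s)-\pi(t)\}$. Hence Assumption 2 holds with $K=\sum R_{st}$. For equal mode sizes,
$$\frac\gamma{\gamma_0}=\frac{Kdn}{2Kn}=\frac d2.$$
When all pairs interact, Theorem 1(c) shows that separate penalties still lose a factor of at least $(d-1)/2$ asymptotically.

For third-order TFD with equal ranks and mode sizes in proportion $4:2:1$, the ratio is $14/9$. This does not conflict with Table 2 of [17], whose PITF competitor uses neither a link function nor a penalty.

## 6. Discussion

Under our assumptions, the ridge penalty does not discover which factors belong to which interactions. Improving the rate under weak dependency requires changing the estimator, for example by giving it private factors.

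The results have several limits. Theorem 1 concerns exact stationary points, so it does not cover early stopping or minimizers with active constraints. It does not exclude an improvement in Section 5.1 from very unequal penalties across modes. For unrestricted fitted ranks, it bounds only the larger of the in-sample and population errors. Theorem 2 uses known ranks and a global optimum, and makes no computational claim. Estimated cutoffs and nonuniform sampling remain to be treated.

## Appendix A: Proofs

### A.1. Preliminary bounds

Constants $c,C>0$ may depend on the fixed quantities, but not on $n$, $N$, $\lambda$ or the stationary point. Put
$$\delta=\sqrt{n/N},\qquad \epsilon=\delta\sqrt{\log n},\qquad \zeta=\epsilon\log^2(1/\epsilon).$$
Assumption 1 gives $\sqrt{\log n}\le\epsilon^{-1/5}$ and $\log(1/\epsilon)=O(\log n)$. Therefore
$$\epsilon^2=o(\delta),\qquad \zeta^{5/4}=o(\delta),\qquad \zeta=o(\delta\log^3n). \tag{6}$$

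Primes on $\ell$ denote derivatives in the score. The square loss has $\ell'=2(f-x)f'$, and the ordinal loss has $\ell'=1-f(\alpha_x-\theta)-f(\alpha_{x-1}-\theta)$. The binary likelihood is the two-level case. Thus the first three derivatives of $\ell$ are bounded. Define
$$\xi=\ell'(x,\theta^*),\qquad v=\mathbb E[\xi^2\mid\mathbf i],\qquad w=\mathbb E[\ell''(x,\theta^*)\mid\mathbf i].$$
Then $\mathbb E[\xi\mid\mathbf i]=0$ and $w=\sqrt{\mathcal Iv}$. Indeed, $v=w=\mathcal I$ for the likelihood, while $(v,w,\mathcal I)=(4f'^3,2f'^2,f')$ for the square loss. Since $\theta^*$ is bounded, all three functions are bounded above and away from zero.

**Lemma 1.** *Below, $q$ and $q'$ denote functions of single, distinct modes.*

*(a) With probability tending to one, for all $q,q'$,*
$$|(\mathbb E_N-\mathbb E)[qq']|+|\mathbb E_N[\xi qq']|\le C\epsilon\|q\|\|q'\|.$$

*(b) On this event, every vector $r$ indexed by the observations, with $\|r\|_\infty=O(1)$ and $\|r\|_N=O(\epsilon)$, satisfies $|\mathbb E_N[rqq']|\le C\zeta\|q\|\|q'\|$ for all $q,q'$.*

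*(c) Let $\mathcal C(\varrho)$ consist of the tensors (3) with norm at most $\varrho$ and block ranks at most a fixed constant. If $\Psi(\mathbf i,x;\cdot,\cdot)$ is $\tau$-Lipschitz on $\mathbb R^2$ and vanishes at the origin, then*
$$\sup_{g,g'\in\mathcal C(\varrho)}|(\mathbb E_N-\mathbb E)\Psi(\mathbf i,x;g,g')|=O_P(\tau\epsilon\varrho).$$

*(d) Let $\mathcal T$ be a nonrandom space of tensors, of dimension $D\asymp n$, on which $\|g\|_\infty\le C\sqrt n\|g\|$. Define $h\in\mathcal T$ by*
$$\mathbb E[vhg]=-\mathbb E_N[\xi g]\qquad(g\in\mathcal T). \tag{7}$$
*With probability $1-O(n^{-1/2})$,*
$$\mathbb E[vh^2]=\{1+O(n^{-1/4})\}D/N,\qquad \|h\|_\infty\le C\epsilon,$$
*and $|(\mathbb E_N-\mathbb E)[\chi gg']|\le C\epsilon\|g\|\|g'\|$ for all $g,g'\in\mathcal T$ and $\chi\in\{1,\ell''(x,\theta^*)\}$.*

*Proof.* We use the following case of the matrix Bernstein inequality [15, Theorem 6.1.1]. Let $Z$ be a random matrix with dimensions $O(n)$, and suppose $\|Z\|_{\rm op}$, $\|\mathbb EZZ^\top\|_{\rm op}$ and $\|\mathbb EZ^\top Z\|_{\rm op}$ are $O(n)$. Then $\|(\mathbb E_N-\mathbb E)Z\|_{\rm op}\le C\epsilon$, both in expectation and with probability $1-O(n^{-d-1})$.

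(a) Apply this to $Z=\sqrt{n_sn_t}\,e_{i_s}e_{i_t}^\top$ and to $\xi Z$.

(b) We use a level-set decomposition in the spirit of [6]. It suffices to treat nonnegative $r,q,q'$ with $\|q\|=\|q'\|=1$. Let $j_0=\lceil\log_2(1/\epsilon)\rceil$. Split $q$ into $q_0,\dots,q_{j_0+1}$ by restricting it to $\{q\le1\}$, to $\{2^{j-1}<q\le2^j\}$ for $1\le j\le j_0$, and to $\{q>2^{j_0}\}$. Then $\mathbb Eq_j\le2^{1-j}$. Split $q'$ likewise.

If $j+l\le j_0$, part (a) gives $\mathbb E_N[q_j^2q_l'^2]\le1+C\epsilon2^{j+l}\le C$. Cauchy–Schwarz then gives $\mathbb E_N[rq_jq_l']\le C\epsilon$. Otherwise, boundedness of $r$ and (a) give $\mathbb E_N[rq_jq_l']\le C(2^{-j-l}+\epsilon)\le C\epsilon$. There are $(j_0+2)^2$ terms.

(c) By (3) and singular value decompositions, each $g\in\mathcal C(\varrho)$ is a sum of boundedly many products $qq'$ with $\|q\|\|q'\|\le\varrho$. Applying Bernstein to $Z$ times an independent sign shows that $\mathcal C(\varrho)$ has Rademacher complexity at most $C\epsilon\varrho$. The vector contraction inequality [10] bounds the complexity of a $\tau$-Lipschitz function of two classes by $\sqrt2\tau$ times the sum of their complexities. Apply it to $\pm\Psi$, then use symmetrization and Markov's inequality.

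(d) Let the vector $\varphi$ list a basis of $\mathcal T$ with $\mathbb E[v\varphi\varphi^\top]=I$. Then $|\varphi|^2\le Cn$. The vector $Y=\xi\varphi$ has mean zero and identity covariance, and
$$h=-\varphi^\top\mathbb E_NY,\qquad \mathbb E[vh^2]=|\mathbb E_NY|^2.$$
Separating diagonal and off-diagonal terms shows that $N^2|\mathbb E_NY|^2$ has mean $ND$ and variance at most $CNn^2+2N^2D$. Chebyshev's inequality gives the first claim. For the second, apply Bernstein to $\varphi(\mathbf i_0)^\top Y$ and take a union bound over at most $n^d$ indices $\mathbf i_0$. For the third, apply it to $\chi\varphi\varphi^\top$. ∎

### A.2. Proof of Theorem 1

We first prove (a). Let $\Delta=\hat\theta-\theta^*$. We may assume $\|\Delta\|_{\mathcal I}^2\le\gamma/N$, so that $\Delta\in\mathcal C(C\delta)$. All the following bounds hold uniformly over such stationary fits, on an event of probability tending to one.

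**Step 1: the gradient is small.** Write $\hat\xi=\ell'(x,\hat\theta)=\xi+r$, where $|r|\le C\min(|\Delta|,1)$. Lemma 1(c) with $\Psi=\min(g^2,1)$ gives
$$\|r\|_N^2\le C\delta^2+O_P(\epsilon\delta)\le C\epsilon^2.$$
By Lemma 1(a) and (b), the matrices and vectors
$$G_{st}=\mathbb E_N[\hat\xi\phi_s\phi_t^\top]\quad(s\sim t),\qquad z_s=\mathbb E_N[\hat\xi\phi_s]$$
have operator norm $O(\zeta)$.

**Step 2: the ridge equations.** Let $P_s$ and $\nu_s$ refer to the fitted factors. Let $Q_s$ stack the $P_t$ with $t\sim s$, and put
$$G_s=[G_{st}]_{t\sim s},\qquad \hat M_s=P_sQ_s^\top,\qquad \mu_s=2\lambda n_s/N.$$
Center the columns of $\nabla_{A_s}\mathcal L=0$ and multiply by $\sqrt{n_s}/N$. This gives
$$G_sQ_s+z_s\nu_s^\top+\mu_sP_s=0. \tag{8}$$
By (3) and (4), both $\hat M_s$ and $P_s\nu_s$ have bounded norm. Multiplying (8) on the right by $P_s^\top$ therefore gives
$$\mu_s\|P_s\|_{\rm op}^2\le C\zeta. \tag{9}$$
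Some true block $M^*_{st}$ has norm bounded away from zero, and hence so does some $P_s$. Since the $\mu_s$ are comparable, they are all $O(\zeta)$.

**Step 3: $K$ directions escape shrinkage.** Fix $s$, and write $Q=Q_s$ and $\mu=\mu_s$. With $+$ denoting the pseudoinverse, put
$$H=QQ^\top(QQ^\top+\mu I)^+,\qquad T=I-H.$$
Both are symmetric contractions. A singular value decomposition shows, also when $\mu=0$, that
$$QQ^\top T=\mu H,\qquad \|Q^\top T\|_{\rm op}\le\sqrt\mu.$$
Every mode $t$ in the group of $s$ has $Q_t=Q$ and $\mu\le C\mu_t$. If $X$ stacks their matrices $\hat M_t=P_tQ^\top$, then (9) gives $\|XT\|_{\rm op}\le C\sqrt\zeta$.

Let $\Lambda$ be the diagonal matrix with value $1/\{\pi(t)-\pi(s)\}$ on the coordinates of each $t\sim s$. Order the group of $s$ first, and put $W=\operatorname{diag}(I,\Lambda)$. Comparing blocks gives
$$WJ(\hat\theta)W=\begin{pmatrix}0&-X\\X^\top&QQ^\top\Lambda-\Lambda QQ^\top\end{pmatrix}.$$
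Moreover,
$$T(QQ^\top\Lambda-\Lambda QQ^\top)T=\mu(H\Lambda T-T\Lambda H),$$
which has norm at most $2\mu$. Set $\bar T=\operatorname{diag}(I,T)$ and $B=WJ(\theta^*)W$. Since $\|J(\Delta)\|_{\rm op}\le C\delta$, we obtain
$$\|\bar TB\bar T\|_{\rm op}\le C\sqrt\zeta. \tag{10}$$

Write $B=UB_0U^\top$, where $U$ has $2K$ orthonormal columns. By Assumption 2, all singular values of $B_0$ are at least $c$. Rotate $U$ so that $\bar TU$ has orthogonal columns, of lengths $\tau_1\ge\dots\ge\tau_{2K}$.

Some unit vector supported on the first $K+1$ coordinates is annihilated by the last $K-1$ rows of $B_0$. Hence the leading $(K+1)\times(K+1)$ block of $B_0$ has norm at least $c$. By (10), $\tau_{K+1}^2\le C\sqrt\zeta$.

It follows that $|\bar Tu|\le C\zeta^{1/4}|u|$ on the span of the last $K$ columns of $U$. In particular, the coordinates in the group of $s$ have norm $o(|u|)$ there. Let $\mathcal V_t$ be the column space of $P_t^*$, so that the range of $B$ lies in $\bigoplus_t\mathcal V_t$. Deleting those coordinates gives a $K$-dimensional space $\mathcal F_s\subset\bigoplus_{t\sim s}\mathcal V_t$ such that
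$$|Tu|\le C\zeta^{1/4}|u|\qquad(u\in\mathcal F_s). \tag{11}$$

**Step 4: unpenalized score equations hold in these directions.** For $u\in\mathcal F_s$, put $\beta=Q^\top(QQ^\top+\mu I)^+u$. Then $Q\beta=Hu$ and $\mu\beta=Q^\top Tu$. Multiplying (8) by $\beta$ yields
$$G_su+z_s\nu_s^\top\beta=(G_s-\hat M_s)Tu. \tag{12}$$
Define $\psi_u=\nu_s^\top\beta+\sum_{t\sim s}u_t^\top\phi_t$. This function is linear in $u$, and $\|\psi_u\|\ge|u|$. The functions $\psi_u$ thus form a $K$-dimensional subspace of the nonrandom space
$$\mathcal W_s=\Big\{c'+\sum_{t\sim s}u_t^\top\phi_t:\ c'\in\mathbb R,\ u_t\in\mathcal V_t\Big\}.$$
By Assumption 2, $\mathcal W_s$ has bounded dimension, and $\|\psi\|_\infty\le C\|\psi\|$ on it.

Let $\mathcal Y_s\subset\mathbb R^{n_s}$ be the orthogonal complement of $\mathbf 1$ and $\mathcal V_s$. For $y\in\mathcal Y_s$ we have $y^\top M^*_{st}=0$, and so $|y^\top\hat M_s|\le C\delta|y|$. Equations (11), (12) and (6) give
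$$|\mathbb E_N[\hat\xi(y^\top\phi_s)\psi_u]|\le C\zeta^{5/4}|y|\|\psi_u\|=o(\delta)|y|\|\psi_u\|. \tag{13}$$

**Step 5: passing to nonrandom directions.** For each $s$, fix a $(\log n)^{-3}$-net of the orthonormal $K$-frames in $\mathcal W_s$. The product of these nets has $(\log n)^{O(1)}$ elements. Replace an orthonormal basis of $\{\psi_u\}$ by a nearest frame $\psi_{s1},\dots,\psi_{sK}$ in the net. By Step 1, this changes the left side of (13) by at most $C\zeta(\log n)^{-3}|y|=o(\delta)|y|$.

Let $\mathcal T$ consist of the tensors
$$g=\sum_s\sum_{j=1}^K(y_{sj}^\top\phi_s)\psi_{sj},\qquad y_{sj}\in\mathcal Y_s.$$
Terms from different modes are orthogonal because $\mathcal Y_s\perp\mathcal V_s$. Thus $\|g\|^2=\sum_{s,j}|y_{sj}|^2$. Consequently $\dim\mathcal T=\gamma-O(1)$, and for $g\in\mathcal T$,
$$\|g\|_\infty\le C\sqrt n\|g\|,\qquad |\mathbb E_N[\hat\xi g]|=o(\delta)\|g\|.$$
By a union bound, Lemma 1(d) holds for every space $\mathcal T$ arising from the nets. Take its tensor $h$ and put $S=\mathbb E[vh^2]$. Then $h\in\mathcal C(C\delta)$, and (7) gives
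$$S=\{1+o(1)\}\gamma/N,\qquad S=-\mathbb E_N[\xi h]=\mathbb E_N[rh]+o(\delta^2). \tag{14}$$

**Step 6: passing to population error.** Let $\eta=1/\log n$, and let $[t]_\eta$ denote $t$ clipped to $[-\eta,\eta]$. Since $\|h\|_\infty\le C\epsilon$, we have $rh\le\Psi(\Delta,h)$, where
$$\Psi(t,t')=\{\ell'(x,\theta^*+[t]_\eta)-\xi\}[t']_{C\epsilon}+C'\epsilon(|t|-\eta)_+.$$
This function is $O(\eta)$-Lipschitz because $\epsilon\le\eta$. By Lemma 1(c), its sample and population averages differ uniformly by $O_P(\eta\epsilon\delta)=o_P(\delta^2)$. Taylor's theorem and $(|t|-\eta)_+\le t^2/\eta$ give
$$\mathbb E\Psi(\Delta,h)\le\mathbb E[w|\Delta h|]+C(\epsilon+\epsilon/\eta)\|\Delta\|^2\le\|\Delta\|_{\mathcal I}\sqrt S+o(\delta^2).$$
The last step uses $w=\sqrt{\mathcal Iv}$. Together with (14), this gives $\|\Delta\|_{\mathcal I}\ge\sqrt S-o(\delta)$ and proves (a).

For (b), we may assume that both squared errors are at most $\gamma/N$. The bound on $\|r\|_N$ in Step 1 is then immediate, and Steps 2–5 do not use $k$. By Lemma 1(d),
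$$\mathbb E_N[rh]\le\|\ell''\|_\infty\|\Delta\|_N\|h\|_N,\qquad \|h\|_N^2\le\{1+o(1)\}S/\min v.$$
Substituting these bounds in (14) proves (b).

For (c), equations (8) and (9) hold with $\mu_s=2\lambda_sn_s/N$. Since $\|P_s\|_{\rm op}\|P_t\|_{\rm op}\ge c$ for every pair, all but at most one mode satisfy $\mu_s=O(\zeta)$. Steps 3 and 4 apply to these modes, because Step 3 compares penalties only within a group. Omit the exceptional mode from $\mathcal T$, and include its $d$ possible values in the union bound. The remaining dimension is at least $K(n_+-n)-O(1)$, and Step 6 is unchanged. ∎

### A.3. Proof of Theorem 2

Here $\ell$ is the negative log-likelihood, so $v=w=\mathcal I$. All feasible tensors are uniformly bounded, and $\ell''\ge c$ on their range. Put $\Delta=\tilde\theta-\theta^*$. Optimality and Lemma 1(c), applied to the loss difference, give $\|\Delta\|^2=O_P(\epsilon)$. We may therefore work on an event where $\|\Delta\|=o(1)$.

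Let $\mathcal T$ be the tangent space of (5) at the truth. Its elements have no constant or main effects. Their matrices on $S_b\times S_b'$ have the form $X=YV^{*\top}+U^*Z^\top$, with $Y,Z$ centered in each mode. Here and below we suppress $b$. Thus $\dim\mathcal T=\gamma_0-O(1)$. If $\Pi_U,\Pi_V$ project onto the true column spaces, we can take
$$Y=XV^*(V^{*\top}V^*)^{-1},\qquad Z=(I-\Pi_V)X^\top U^*(U^{*\top}U^*)^{-1}.$$
For the corresponding $g\in\mathcal T$, these matrices have Frobenius norm $O(\|g\|)$. Hence $\|g\|_\infty\le C\sqrt n\|g\|$, and Lemma 1(d) applies. Also, the blocks $\mathbb E[g\phi_s\phi_t^\top]$ of $X$ have entries $O(\|g\|_\infty/n)$. The entries of $Y$ and $Z$ are therefore $O(\|g\|_\infty/\sqrt n)$.

Take $g=h$ from Lemma 1(d). The normalized factors $U^*+Y$ and $V^*+Z$ then define a feasible tensor
$$\theta^\circ=\theta^*+h+e^\circ,\qquad \|e^\circ\|_\infty=O(\epsilon^2)=o(\delta).$$
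The matrices of $e^\circ$ are $YZ^\top$, so Lemma 1(a) gives $|\mathbb E_N[\xi e^\circ]|\le C\epsilon\delta^2$.

Next, write $\Delta=g+e$, where now $g$ is the orthogonal projection of $\Delta$ onto $\mathcal T$. If $\tilde U,\tilde V$ are the fitted factors, the matrices of $e$ are $\bar U\bar V^\top$, where $\bar U=(I-\Pi_U)\tilde U$ and $\bar V=(I-\Pi_V)\tilde V$. Consistency and boundedness keep the singular values of $\tilde U,\tilde V$ away from zero. The identity
$$\bar U\tilde V^\top=(I-\Pi_U)(\tilde U\tilde V^\top-U^*V^{*\top})$$
thus gives $\|\bar U\|_F\le C\|\Delta\|$, and the same holds for $\bar V$. Both have entries $O(n^{-1/2})$.

So $e$ is a sum of boundedly many products $qq'$, where $q$ and $q'$ are bounded and have norm $O(\|\Delta\|)$. As in [8], we control such products by applying Lemma 1(a) to $q,q'$ and to their squares:
$$\|e\|\le C\|\Delta\|^2,\qquad \|e\|_N^2\le C\|\Delta\|^4+C\epsilon\|\Delta\|^2,\qquad |\mathbb E_N[\xi e]|\le C\epsilon\|\Delta\|^2.$$
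Put $\varrho=\|g-h\|+\delta$. Then $\|\Delta\|=O(\varrho)$ and $\|e-e^\circ\|_N=o(\varrho)$.

Optimality and strong convexity in the score give
$$c\|\tilde\theta-\theta^\circ\|_N^2\le-\mathbb E_N\big[\ell'(x,\theta^\circ)\{(g-h)+(e-e^\circ)\}\big]. \tag{15}$$
Uniformly, $\ell'(x,\theta^\circ)=\xi+\chi h+O(\epsilon^2)$, where $\chi=\ell''(x,\theta^*)$. By (7) and Lemma 1(d),
$$\mathbb E_N[(\xi+\chi h)(g-h)]=(\mathbb E_N-\mathbb E)[\chi h(g-h)]=O(\epsilon\delta\varrho).$$
The other terms on the right of (15) are $o(\varrho^2)$, by the preceding bounds and Cauchy–Schwarz. Hence $\|g-h\|_N=o(\varrho)$. Lemma 1(d) gives $\|g-h\|=o(\varrho)$, and therefore $\|g-h\|=o(\delta)$. Finally,
$$\|\Delta\|_{\mathcal I}^2=\mathbb E[vh^2]+o(\delta^2)=\{1+o(1)\}\gamma_0/N.\qquad∎$$

### A.4. Proof of Theorem 3

For the upper bound, give each of the $k$ largest components its own column, supported on its two modes.

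For the lower bound we use a matrix-valued commutator. Commutator bounds for tensor rank go back to Strassen [13], and Farnè [5] uses blocks between groups to bound the distance to a factor model. Anticommuting weights let us treat all the blocks at once without loss.

Choose real symmetric $m\times m$ matrices $E_1,\dots,E_p$ that square to $I$ and anticommute. For example, take $m=2^p$ and
$$E_a=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(a-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(p-a)}.$$
For a block matrix $X$, define $\mathcal J(X)_{st}=X_{st}\otimes(E_{\pi(s)}-E_{\pi(t)})$. This is the commutator of $\operatorname{diag}(I_{n_s}\otimes E_{\pi(s)})$ with $X\otimes I_m$. Hence $\mathcal J(PP^\top)$ has rank at most $2mk$.

For $a\ne b$, we have $(E_a-E_b)^2=2I$. By (3) and (4),
$$\|\mathcal J(PP^\top)-\mathcal J(M^*)\|_F^2=4m\sum_{s<t,\ s\sim t}\|P_sP_t^\top-M^*_{st}\|_F^2\le4m\|\theta_A-\theta^*\|^2.$$
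By orthogonality of the factors, the nonzero singular values of $\mathcal J(M^*)$ are $\sqrt2\sigma_j$, each repeated $2m$ times. The Eckart–Young theorem [4] states that the squared Frobenius distance to matrices of rank at most $2mk$ is the sum of the squared singular values after the first $2mk$. The left side is therefore at least $4m\sum_{j>k}\sigma_j^2$. ∎
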